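# Adaptive Aggregation Matches Low-Rank Acceleration of Policy Evaluation on Every Markov Chain, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

Abstract—**We give a randomized adaptive aggregation method for discounted policy evaluation and bound its rate of convergence on every finite Markov chain. Suppose that $s$ successive approximation steps and one linear correction of rank $k$, however chosen, can reduce the maximum norm of every error by a factor of four. Then, with high probability, the method uses at most $k$ aggregate groups, and a bound on its expected residual is halved every $O(s\log 2k)$ steps. The set-up is longer than this by a factor polylogarithmic in the number of states and the horizon. Groups are formed from the lagged residuals of a few random cost vectors. No reversibility, weak coupling, eigenvalue gap, or safeguard is needed. The method modifies that of Bertsekas and Castañon, which we show can diverge without its safeguards.**

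## I. Introduction

Fix a stationary policy in a discounted decision problem with states $S=\{1,\cdots,n\}$. Let $P$ be its transition matrix, $g$ its cost per stage, and $\alpha\in(0,1)$ the discount factor. The cost vector $J^*$ of the policy solves

$$J=T(J),\qquad T(J)=g+\alpha PJ. \tag{1}$$

Successive approximation, which replaces $J$ by $T(J)$, is slow when $\alpha$ is near 1 and $P$ has several slowly decaying modes. A standard remedy is to add an occasional correction $Wy$, where $W$ has $k$ columns and $y$ is a linear function of the residual $T(J)-J$.

There is a limit to what one such correction can do. Together with $s$ successive approximation steps, it multiplies the error by $(\alpha P)^s-R$ for some matrix $R$ of rank at most $k$. It can therefore reduce the maximum norm of every error by a factor of four only if $s\ge s_k$, where

$$s_k=\min\left\{s\ge1:\ \|(\alpha P)^s-R\|_\infty\le\tfrac14\text{ for some }R\text{ of rank}\le k\right\}. \tag{2}$$

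Here $\|\cdot\|_\infty$ is the largest absolute row sum. This limit holds even if $W$ and the rule for $y$ are designed with unlimited computation.

Aggregation restricts the columns of $W$ to be indicators of groups of states [2], [3]. The correction is then obtained from a $k$-state Markov chain that can be assembled in one pass over $P$. Bertsekas and Castañon [1] proposed choosing the groups adaptively from the residuals, and observed large gains on weakly coupled chains. They attributed these gains to the groups locating slowly converging eigenspaces. They left open convergence without safeguards and a rate comparison with fixed groups. They also reported difficulties with transient states, and suggested studying lagged residuals.

The underlying question is whether groups read off from residuals can do the work of the best $k$ directions on an arbitrary chain. We show that they can, up to logarithmic factors. *Our method uses at most $k$ groups and, with high probability, its expected residual converges geometrically with a halving time of $O(s_k\log 2k)$ steps* (Theorem 2). The implied constant is absolute. The dimension $n$ and the horizon $1/(1-\alpha)$ enter only through $s_k$, a prefactor in the error bound, and a polylogarithmic factor in the set-up. The method need not know $s_k$. It differs from [1] in its grouping rule, in using weighted group averages, and in damping and averaging its iterates.

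The proof has two main parts. First, if $P^s$ is close to rank $k$, then on the time scale $s\log 2k$ the chain consists of at most $k$ classes of states with nearly equal futures, and other states that quickly enter these classes (Theorem 1). Second, ordinary one-step aggregation exploits this structure in time linear in that scale, even if the chain is not reversible. For this purpose the states outside the classes change groups from cycle to cycle.

Earlier analyses mostly take the groups as given. The classical theory assumes weakly coupled classes [4]. Mandel and Sekerka [5], Notay [6], and Earle and Van Koten [7] treat nonsymmetric problems with a given partition or subspace. In particular, [7] bounds the local rate through an angle between the group indicators and the leading singular vectors, without asserting that a good partition exists. For undirected graphs, Oveis Gharan and Trevisan [8] obtain at most $k$ parts of inner conductance $\Omega(\lambda/k^2)$, where $\lambda$ is the $(k+1)$st Laplacian eigenvalue. Kwok et al. [9] approximate one given function by a step function with $O(k)$ values, and Choi and Wang [10] study spectral selection of partitions. Grouping by relaxed random vectors is an established multigrid heuristic [11].

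We borrow several tools: Cauchy projections and Fourier features [12], [13], the use of entropy increments to compare random walks [14], restarted averaging [15], and a continuation method for computing weights [16]. The distance from the error to the range of $W$ is used as a measure of progress in [5]–[7]. Equation (1) can also be solved in nearly linear time by sparsified elimination [17]. Our results concern the power of aggregation, and we claim no improvement on that complexity bound.

Section II introduces weighted aggregation and shows that the unsafeguarded method of [1] can diverge. Section III constructs the groups. Section IV estimates the error after a cycle of aggregation steps, and Section V computes the weights. Section VI states the algorithm and the main theorem. Section VII compares the method with fixed subspaces and fixed groups. Exact real arithmetic is assumed throughout.

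## II. Weighted Aggregation Steps

Let $G_1,\cdots,G_m$ be a partition of $S$, and let $W$ be the $n\times m$ matrix of their indicator vectors. For a positive probability row vector $\pi$, put $D=\operatorname{diag}(\pi)$ and

$$Q=(W^TDW)^{-1}W^TD,\qquad \Pi=WQ.$$

We write $\langle f,f'\rangle=\sum_i\pi(i)f(i)f'(i)$ and $\|f\|^2=\langle f,f\rangle$. Then $\Pi$ is the orthogonal projection on the vectors that are constant on each group. An *aggregation step* is

$$J:=J+W(I-\alpha QPW)^{-1}Q\,(T(J)-J). \tag{3}$$

The matrix $QPW$ is stochastic.

The method of [1] takes $\pi$ uniform. It divides the range of the residual into $m$ equal intervals, and the nonempty intervals define the groups. This can fail even when the groups coincide with the weakly coupled classes.

*Example 1 (divergence without safeguards):* Fix $m\ge2$, and let each aggregation step be followed by $l\ge1$ successive approximation steps. Take two hub states, each with two feeder states. A feeder moves to its hub. A hub moves to the other hub with probability $p$ and otherwise stays. Let

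$$g=0,\qquad 0<p<\min\{1/m,\ 1/(12l)\},\qquad 1-\alpha=\alpha p/6,\qquad \lambda=\alpha(1-2p).$$

Consider vectors $J$ equal to $v\neq0$ at one hub and $w$ at its feeders, with the opposite values on the other three states. The mapping $T$ sends $(v,w)$ to $(\lambda v,\alpha v)$. After any successive approximation step we therefore have $w=v/(1-2p)$, and the residual is $(\lambda-1)J$. Start from such a vector.

Since $p<1/m$, the groups are the two triples. The aggregated switching probability is $p/3$, so (3) multiplies $v$ by

$$1-\frac{(1-\lambda)\,[1+2/(1-2p)]}{3(1-\alpha)+2\alpha p}\ \le\ -\frac{4\alpha p}{3(1-\alpha)+2\alpha p}=-\frac85 .$$

Also $\lambda^l\ge1-3pl\ge3/4$. Each iteration thus multiplies $|v|$ by at least $6/5$. The safeguards of [1] only postpone aggregation steps, so with them it still takes $\Omega(1/p)$ steps to halve $|v|$. Yet $P$ has rank two, and $s_2=1$.

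The trouble is that the feeders receive too much weight. Call $\pi$ *admissible* for $\beta\in[0,1)$ if

$$\beta\,\pi P\le\pi \tag{4}$$

componentwise. Such weights will be computed in Section V by solving transposed equations, so we treat both directions together. Let $B$ denote either $\beta P$ or its adjoint $\beta D^{-1}P^TD$, and define

$$A=I-B,\qquad \mathcal E(f)=\langle f,Af\rangle .$$

*Lemma 1:* Let $\pi$ be admissible for $\beta$. For either choice of $B$, every $f$, and every integer $l\ge1$:

a) $\|Bf\|\le\|f\|$ and $(1-\beta)\|f\|^2\le2\mathcal E(f)$;

b) $\|Af\|^2\le2\mathcal E(f)\le4\|Af\|^2/(1-\beta)$;

c) $\sum_{i,j}\pi(i)\beta^lP^l(i,j)\,(f(i)-f(j))^2\le4l\,\mathcal E(f)+2l^2\|Af\|^2$.

*Proof:*

a) Jensen's inequality and (4) give $\|\beta Pf\|^2\le\beta\|f\|^2$. The adjoint has the same norm. Hence $\mathcal E(f)\ge(1-\sqrt\beta)\|f\|^2\ge(1-\beta)\|f\|^2/2$.

b) The quadratic form $\Gamma(f)=\|f\|^2-\|Bf\|^2$ is nonnegative and equals $2\mathcal E(f)-\|Af\|^2$. This gives the first inequality. The second follows from a) and $\mathcal E(f)\le\|f\|\,\|Af\|$.

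c) Expand the square and use (4). For either choice of $B$, the left side is at most

$$2\langle f,f-B^lf\rangle=\|f-B^lf\|^2+\sum_{a=0}^{l-1}\Gamma(B^af). \tag{5}$$

We have $f-B^af=\sum_{b<a}B^bAf$. The first term of (5) is therefore at most $l^2\|Af\|^2$. By convexity and telescoping,

$$\Gamma(f-B^af)\le a\sum_{b<a}\Gamma(B^bAf)\le a\|Af\|^2 .$$

Hence $\Gamma(B^af)\le2\Gamma(f)+2a\|Af\|^2\le4\mathcal E(f)+2a\|Af\|^2$. Summing over $a$ proves c). Q.E.D.

## III. Grouping States by Lagged Residuals

For a matrix $K$, let $K_i$ denote its $i$th row, and write $K(i,C)=\sum_{j\in C}K(i,j)$. A *core system of lag $t$* consists of a convex combination $K$ of $P,\cdots,P^t$ and disjoint nonempty sets $C_1,\cdots,C_m$, with union $C$, such that

$$\|K_i-K_j\|_1\le\tfrac14\qquad\text{if $i$ and $j$ lie in the same core }C_c, \tag{6a}$$

$$K(i,C)\ge\tfrac12\qquad\text{for all }i\in S. \tag{6b}$$

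The cores need not be weakly coupled.

Given $s$ and $k$, set $\theta=1/400$ and

$$M=P^s,\qquad N=\lceil c_0\ln 2k\rceil,\qquad t=2Ns,\qquad K=\frac1N\sum_{l=N}^{2N-1}M^l, \tag{7}$$

where $c_0$ is an absolute constant fixed in Lemma 2. Define

$$d(i,j)=1-e^{-\|K_i-K_j\|_1},\qquad \rho(i)=\sum_jM(i,j)\,d(i,j). \tag{8}$$

The function $d$ satisfies the triangle inequality, and $\rho(i)$ is the expected distance traveled in $s$ transitions from $i$.

Both quantities can be estimated from residuals. Successive approximation with cost vector $\xi$, started at zero, has residual $(\alpha P)^l\xi$ after $l$ steps. Thus $K\xi$ is a weighted sum of lagged residuals. We use the following *grouping procedure*.

1) Draw cost vectors $\xi_1,\cdots,\xi_h$ with independent standard Cauchy entries, and compute $r_a=K\xi_a$. Define

$$\hat d(i,j)=\frac1h\sum_{a=1}^h\big[1-\cos(r_a(i)-r_a(j))\big].$$

2) Compute $\hat\rho(i)=\sum_jM(i,j)\hat d(i,j)$. By the cosine addition formula, this only requires applying $M$ to the vectors $\cos r_a$ and $\sin r_a$. Let $C=\{i:\hat\rho(i)\le3\theta\}$.

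3) Scan the states of $C$. If $\hat d(i,j)\le1/10$ for the center $j$ of an existing core, put $i$ in one such core. Otherwise make $i$ the center of a new core.

The procedure uses $O(ht)$ multiplications of a vector by $P$.

We shall use Hoeffding's inequality [18]: an average of $h$ independent variables in an interval of length $b$ exceeds its mean by $\epsilon$ or more with probability at most $e^{-2h\epsilon^2/b^2}$. The same bound holds for sampling without replacement.

The difference $r_a(i)-r_a(j)$ is Cauchy with scale $\|K_i-K_j\|_1$, so $E\{\hat d(i,j)\}=d(i,j)$. Consequently, with probability at least $1-n^2e^{-h\theta^2/2}$,

$$|\hat d(i,j)-d(i,j)|\le\theta\qquad\text{for all }i,j. \tag{9}$$

The next lemma shows that, from every starting state, the chain spends most of its time where $\rho$ is small. Its proof uses an entropy truncated so that its range depends on $k$ and not on $n$.

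*Lemma 2:* There is an absolute constant $c_0$ with the following property. If $\|P^s-R\|_\infty\le1/2$ for some $R$ of rank at most $k$, then $(K\rho)(i)\le\theta$ for all $i$.

*Proof:* Let $\eta=2^{-13}$, and take $c_0$ large enough that $N\ge13$. The matrix

$$R'=M^{13}-(M-R)^{13}=\sum_{a=0}^{12}M^aR\,(M-R)^{12-a}$$

has rank at most $13k$ and satisfies $\|M^{13}-R'\|_\infty\le\eta$.

Among the rows of $R'$, choose a basis of the row space with maximal volume, as in [19]. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Let $\nu$ be the sum of their entrywise absolute values and the uniform distribution. Then $\nu>0$, $\nu(S)\le27k$, and $R'(i,j)\le\nu(j)$. It follows that

$$\sum_j\,(p(j)-\nu(j))^+\le\eta \tag{10}$$

for every row $p$ of $M^{13}$. By convexity, (10) also holds for the rows of $K$ and $MK$.

Put $\kappa=\eta/\nu(S)$ and $\Lambda=\ln(1/\kappa)=O(\log 2k)$. For $u\ge0$, let $\bar u$ be the point of $[\kappa,1]$ nearest to $u$. Define a convex function $\phi$ by $\phi(0)=0$ and $\phi'(u)=\ln(\bar u/\kappa)$. For probability vectors $p,p'$, let

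$$\Psi(p)=\sum_j\nu(j)\,\phi\!\left(\frac{p(j)}{\nu(j)}\right),\qquad \Delta(p,p')=\Psi(p)-\Psi(p')-\nabla\Psi(p')\cdot(p-p').$$

Since $0\le\phi'\le\Lambda$, the function $\Psi$ takes values in $[0,\Lambda]$ and is $\Lambda$-Lipschitz in the $\ell_1$ norm.

We claim that if $p$ and $p'$ satisfy (10), then

$$\|p-p'\|_1\le4\eta+\sqrt{5\,\Delta(p,p')}. \tag{11}$$

Write $u_j=p(j)/\nu(j)$ and $w_j=p'(j)/\nu(j)$. Restricting the integral below to the interval between $\bar w_j$ and $\bar u_j$ gives

$$\Delta(p,p')=\sum_j\nu(j)\int_{w_j}^{u_j}[\phi'(z)-\phi'(w_j)]\,dz\ \ge\ \sum_j\nu(j)\frac{(\bar u_j-\bar w_j)^2}{2(\bar u_j+\bar w_j)} .$$

We have $\sum_j\nu(j)(\bar u_j+\bar w_j)\le2(1+\eta)$, so the Cauchy–Schwarz inequality yields $\sum_j\nu(j)|\bar u_j-\bar w_j|\le\sqrt{5\Delta(p,p')}$. By (10), $\sum_j\nu(j)|u_j-\bar u_j|\le\eta+\kappa\nu(S)=2\eta$, and likewise for $w$. This proves (11).

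Now define

$$\psi(i)=\Psi(K_i),\qquad \gamma(i)=\sum_jM(i,j)\,\Delta(K_j,(MK)_i).$$

The linear terms in $\gamma(i)$ cancel, because $(MK)_i=\sum_jM(i,j)K_j$. Moreover,

$$MK-K=KM-K=(M^{2N}-M^N)/N,$$

so $\|(MK)_i-K_i\|_1\le2/N$. Hence

$$\gamma(i)=(M\psi)(i)-\Psi((MK)_i)\le(M\psi-\psi)(i)+2\Lambda/N.$$

Applying $K$ and using $0\le\psi\le\Lambda$, we obtain $K\gamma\le3\Lambda/N$ in every coordinate. Finally, $d(i,j)\le\|K_i-K_j\|_1$, so (11) and Jensen's inequality give

$$(K\rho)(i)\le\frac2N+4\eta+\sqrt{\frac{15\Lambda}N}.$$

Since $4\eta<\theta/5$, this is at most $\theta$ for a sufficiently large absolute $c_0$. Q.E.D.

*Theorem 1:* Let $P$ be any stochastic matrix, and suppose that (9) holds.

a) The cores produced by the grouping procedure satisfy (6a).

b) If $\|P^s-R\|_\infty\le1/2$ for some $R$ of rank at most $k$, they also satisfy (6b), and there are at most $k$ of them.

In particular, under the hypothesis of b), there is a core system of lag $O(s\log 2k)$ with at most $k$ cores.

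*Proof:*

a) Two states of one core have $d(i,j)\le2(0.1+\theta)=0.205$. Hence $\|K_i-K_j\|_1\le-\ln0.795<1/4$.

b) By (9), $\rho>2\theta$ outside $C$. Lemma 2 and Markov's inequality give (6b).

Let $i_1,\cdots,i_m$ be the centers. Their pairwise distances exceed $0.1-\theta$, so the balls $U_c=\{j:d(i_c,j)\le0.045\}$ are disjoint. Since $\rho(i_c)\le4\theta=0.01$, Markov's inequality gives $M(i_c,U_c)\ge7/9$. The $m\times m$ matrix $X$ with entries $X_{cc'}=R(i_c,U_{c'})$ therefore satisfies

$$\|X-I\|_\infty\le\tfrac12+\tfrac29+\tfrac29<1.$$

Thus $X$ is invertible, and $m=\operatorname{rank}X\le\operatorname{rank}R\le k$. Q.E.D.

The factor $\log 2k$ in Theorem 1 cannot be lowered to $o(\log k/\log\log k)$, even if polynomially many cores are allowed.

*Example 2:* Fix an integer $b\ge2$ and an alphabet of $2b^2$ letters. A state consists of a clock modulo $b$, a word of $b$ letters, and a set $Y$ containing half of the alphabet. A transition advances the clock, appends a uniformly chosen letter of $Y$ to the word, deletes the oldest letter, and draws a new uniform $Y$. The transition matrix factors through the new clock and word. Its rank is thus at most $k=b(2b^2)^b$, and $b=\Theta(\log k/\log\log k)$.

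Consider any core system of lag $b$. Given the initial clock, the final state reveals the number of transitions made, and hence the first letter appended. By (6a), two states of one core with the same clock and word must have $|Y\cap Y'|\ge7b^2/8$. For fixed $Y$ and uniform $Y'$, Hoeffding's inequality bounds the probability of this event by $e^{-b^2/4}$.

Under each $K_i$, the set component is uniform and independent of the clock and word. Each core therefore has probability at most $e^{-b^2/4}$. By (6b), there are at least $e^{b^2/4}/2$ cores, a number superpolynomial in $k$.

## IV. Error Estimates for a Cycle of Aggregation Steps

A core system defines a *random partition* of all the states. Each core $C_c$ is placed in the group $G_c$. Each state $i\notin C$ draws a state $j$ from $K_i$ conditioned on $C$, and joins the group of $j$. To make this draw, simulate the chain from $i$ for a random number of transitions distributed as in $K$, and repeat until the endpoint lies in $C$. By (6b), this takes at most $2t$ transitions on average.

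Let $\pi$ be admissible for $\beta$, let $B$ be either operator of Section II, and consider an equation $Af=b$. Equation (1) is the case $B=\alpha P$, $b=g$. A *cycle* starting from $f_0$ draws a fresh random partition and performs, for $l=0,\cdots,q-1$,

$$\hat f_l=f_l+W(I-QBW)^{-1}Q\,(b-Af_l), \tag{12a}$$

$$f_{l+1}=\hat f_l+\tfrac12(b-A\hat f_l). \tag{12b}$$

It returns the average of $\hat f_0,\cdots,\hat f_{q-1}$. Here (12a) is the aggregation step (3), and (12b) is a damped successive approximation step. The inverse exists because $\mathcal E(Wy)>0$ for $y\ne0$.

Since the partition changes, we need a measure of error that does not depend on it. We use

$$\Phi(e)=t\,\mathcal E(e)+t^2\|Ae\|^2. \tag{13}$$

Its two terms match those of Lemma 1c). The next lemma shows that averaging reduces them at the respective rates $1/q$ and $1/q^2$. This is why a cycle length proportional to $t$ will suffice without reversibility.

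*Lemma 3:* For any partition, the errors $e$ before a cycle and $e^+$ after it satisfy

$$\Phi(e^+)\le\left(\frac{2t}q+\frac{16t^2}{q^2}\right)\|(I-\Pi)e\|^2 .$$

*Proof:* Let $f^*=A^{-1}b$, $e_l=\hat f_l-f^*$, and $u_l=(I-\Pi)(f_l-f^*)$. Step (12a) adds a vector in the range of $W$ and makes the group averages of the residual vanish. Thus $(I-\Pi)e_l=u_l$ and $\Pi Ae_l=0$. It follows that

$$u_{l+1}=u_l-\tfrac12Ae_l,\qquad \langle u_l,Ae_l\rangle=\mathcal E(e_l). \tag{14}$$

By Lemma 1b),

$$\|u_{l+1}\|^2=\|u_l\|^2-\mathcal E(e_l)+\tfrac14\|Ae_l\|^2\le\|u_l\|^2-\tfrac12\mathcal E(e_l).$$

Therefore $\|u_q\|\le\|u_0\|$ and $\sum_l\mathcal E(e_l)\le2\|u_0\|^2$.

The vector $e^+$ is the average of the $e_l$, and $\mathcal E$ is convex. Hence $\mathcal E(e^+)\le2\|u_0\|^2/q$. Summing the first equation of (14) gives $Ae^+=2(u_0-u_q)/q$, so $\|Ae^+\|\le4\|u_0\|/q$. Substitution in (13) completes the proof. Q.E.D.

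*Lemma 4:* For the random partition of a core system of lag $t$, and every fixed vector $f$,

$$E\{\|(I-\Pi)f\|^2\}\le360\,\Phi(f). \tag{15}$$

If $\beta^t<1/2$, the same bound holds for every partition.

*Proof:* If $\beta^t<1/2$, then $t(1-\beta)>1/2$. Lemma 1a) gives $\|(I-\Pi)f\|^2\le\|f\|^2\le4t\,\mathcal E(f)$, as required.

Assume now that $\beta^t\ge1/2$, and let

$$v(i)=\sum_jK(i,j)\,(f(i)-f(j))^2 .$$

Lemma 1c) and (4) give, respectively,

$$\pi v\le8\,\Phi(f),\qquad \pi K\le2\pi. \tag{16}$$

If $i$ and $i'$ belong to the same core, then $\sum_j\min\{K(i,j),K(i',j)\}\ge7/8$ by (6a). Sum the inequality

$$(f(i)-f(i'))^2\le2(f(i)-f(j))^2+2(f(i')-f(j))^2$$

against these minima. The result is $\tfrac78(f(i)-f(i'))^2\le2v(i)+2v(i')$. Let $z_c$ be the value of $f$ at a state that minimizes $v$ over $C_c$. Then

$$(f(i)-z_c)^2\le5v(i),\qquad i\in C_c. \tag{17}$$

Let $c(i)$ be the index of the group of $i$. For $i\notin C$, (6b) and (17) yield

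$$E\{(f(i)-z_{c(i)})^2\}\le2\sum_{j\in C}K(i,j)\left[2(f(i)-f(j))^2+10v(j)\right]\le4v(i)+20(Kv)(i).$$

The vector $\Pi f$ is the best approximation of $f$ that is constant on groups. Using (16), we conclude that

$$E\{\|(I-\Pi)f\|^2\}\le5\,\pi v+20\,\pi Kv\le45\,\pi v\le360\,\Phi(f).$$

Q.E.D.

From now on we set $q=3000\,t$.

*Lemma 5:* Let $\pi$ be admissible for $\beta$. Suppose that the cycles use a core system of lag $t$, or that $\beta^t<1/2$. Then the residual $r^{(l)}=b-Af^{(l)}$ after $l$ cycles satisfies

$$E\{\|r^{(l)}\|^2\}\le\frac3{1-\beta}\,4^{-l}\,\|r^{(0)}\|^2. \tag{18}$$

*Proof:* Each partition is independent of the error $e$ at the start of its cycle. Lemmas 3 and 4 give

$$E\{\Phi(e^+)\mid e\}\le360\left(\frac2{3000}+\frac{16}{3000^2}\right)\Phi(e)\le\frac14\Phi(e).$$

By Lemma 1b), $t^2\|Ae\|^2\le\Phi(e)\le3t^2\|Ae\|^2/(1-\beta)$, and (18) follows. Q.E.D.

## V. Computation of the Weights

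Admissible weights solve a transposed system, for which the cycles themselves need admissible weights. Following the continuation idea of [16], we resolve this by doubling the horizon in stages. One core system serves all stages, since its definition does not involve the discount factor. Write

$$L=\ln\frac{2n}{1-\alpha}.$$

*Lemma 6:* Suppose that a core system of lag $t$ is given, or that $\alpha^t<1/2$. Then weights admissible for $\alpha$, with $\min_i\pi(i)\ge(1-\alpha)/(3n)$, can be computed in an expected number of $O(L^3)$ cycles.

*Proof:* Suppose that $\pi$ is admissible for some $\beta<\alpha$ and that $\min_i\pi(i)\ge(1-\beta)/(3n)$. The uniform distribution $u$ has these properties for $\beta=0$. We construct such weights for $\beta'=\min\{\alpha,(1+\beta)/2\}$.

First, given a row vector $b\neq0$, we find a row vector $\sigma$ with

$$\|b-\sigma(I-\beta P)\|_1\le\|b\|_1/6. \tag{19}$$

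The substitution $\sigma^T=Df$ turns $\sigma(I-\beta P)=b$ into $Af=D^{-1}b^T$, where $B$ is the adjoint of $\beta P$. Run cycles from $f=0$ until (19) holds. The left side of (19) is at most the weighted norm of the residual, whose initial square is at most $\|b\|_1^2/\min_i\pi(i)$. By (18) and Markov's inequality, more than $l$ cycles are needed with probability at most $324\,n(1-\alpha)^{-2}4^{-l}$. The expected number is thus $O(L)$.

Next, start from the row vector $\omega=0$. Repeatedly set $b=u-\omega(I-\beta'P)$, find $\sigma$ as in (19), and add it to $\omega$. We have $\|\sigma\|_1\le\frac76\|b\|_1/(1-\beta)$, so the new value of $b$ has norm at most

$$\tfrac16\|b\|_1+(\beta'-\beta)\|\sigma\|_1\le\tfrac34\|b\|_1 .$$

After $O(\log 2n)$ repetitions, $\|b\|_1\le1/(2n)$. At that point

$$u/2\le\omega(I-\beta'P)\le3u/2 .$$

Multiplying by $\sum_{l\ge0}(\beta'P)^l$ shows that $\omega\ge u/2$ and $\omega(S)\le3/(2(1-\beta'))$. Hence $\omega/\omega(S)$ is admissible for $\beta'$, and its entries are at least $(1-\beta')/(3n)$. The value $\alpha$ is reached after $O(L)$ stages. Q.E.D.

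## VI. The Adaptive Aggregation Algorithm

The algorithm receives $P$, $g$, $\alpha$, a limit $k\ge1$ on the number of groups, and a failure probability $\delta\in(0,1)$.

*Step 0 (Initialization):* Set $s=1$ and

$$h=\left\lceil2\theta^{-2}\ln\left(\frac{n^2}{\delta}\log_2\frac2{1-\alpha}\right)\right\rceil .$$

*Step 1 (Formation of Cores):* Define $K$ and $t$ by (7). If $\alpha^s<1/2$, use the single group $S$ in all cycles and go to Step 3. Otherwise run the grouping procedure, stopping it if a $(k+1)$st center appears.

*Step 2 (Test of the Lag):* If the procedure was stopped or (6b) fails, double $s$ and go to Step 1.

*Step 3 (Weights):* Compute $\pi$ as in Lemma 6.

*Step 4 (Iteration):* Starting from any $J^{(0)}$, apply cycles (12) to (1), obtaining $J^{(1)},J^{(2)},\cdots$.

In the counts below, a *step* is an aggregation step or a multiplication of one vector by $P$ or $P^T$.

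*Theorem 2:* Let $P$ be any stochastic matrix, and let $s_k$ be given by (2). With probability at least $1-\delta$ over the random cost vectors, the following statements hold. Expectations refer to the random partitions, and all implied constants are absolute.

a) Every aggregation step uses at most $k$ groups, and a cycle has $O(s_k\log 2k)$ steps.

b) The set-up, Steps 0–3, does not depend on $g$. Its expected number of steps is

$$O\big(s_k\log(2k)\,[L^3+\log(1/\delta)]\big).$$

c) For all $g$, $J^{(0)}$, and $l$,

$$E\{\|T(J^{(l)})-J^{(l)}\|_\infty\}\le\frac{3\sqrt n}{1-\alpha}\;2^{-l}\;\|T(J^{(0)})-J^{(0)}\|_\infty, \tag{20}$$

and $J^{(l)}\to J^*$ with probability one.

*Proof:* The grouping procedure is run only when $\alpha^s\ge1/2$, which implies $s\le1/(1-\alpha)$. There are thus at most $\log_2(2/(1-\alpha))$ runs. By the choice of $h$, (9) holds in all of them with probability at least $1-\delta$. Assume that it does.

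a) Suppose that $s\ge s_k$ and $\alpha^s\ge1/2$. Multiply the approximation in (2) by $\alpha^{-s}(\alpha P)^{s-s_k}$. This shows that $P^s$ is within $1/2$ of a matrix of rank at most $k$. By Theorem 1b), the test of Step 2 is passed. The final lag therefore satisfies $s<2s_k$, and $t=O(s_k\log 2k)$. Steps 1 and 2 enforce the limit on the number of groups.

b) On entry to Step 3, either $\alpha^t<1/2$, or (6a) holds by Theorem 1a) and (6b) has been checked. Lemma 6 applies in both cases. Each pass through Steps 1 and 2 takes $O(ht)$ steps, including one application of $K$ to the indicator of $C$. These counts form a geometric series, and $h=O(L+\log(1/\delta))$.

c) For every vector $r$,

$$\frac{1-\alpha}{3n}\,\|r\|_\infty^2\le\|r\|^2\le\|r\|_\infty^2 .$$

Lemma 5 and Jensen's inequality now give (20). The expected residual norms are summable, so the residuals tend to zero with probability one. Finally, $\|J-J^*\|_\infty\le\|T(J)-J\|_\infty/(1-\alpha)$. Q.E.D.

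The aggregation steps are as cheap as those of [1]. If $P$ has $z$ nonzero entries, a step costs $O(z+k^2)$ operations. Each cycle also needs $O(z+k^3)$ operations to form and factor the aggregated matrix, and an expected $O(nt)$ simulated transitions to redraw the groups. Each run of the grouping procedure spends a further $O(nkh)$ operations comparing states with centers. No power of $P$, eigenvector, or dense $n\times k$ matrix is formed.

## VII. Comparison with Fixed Subspaces and Fixed Groups

The quantity $s_k$ limits methods that make one correction in $s$ steps. For reversible chains, the comparison extends to corrections made at any fixed frequency.

Let $P$ be reversible with respect to a positive distribution $\pi$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n\ge0$. Let $k<n$ and $\lambda_{k+1}>0$, and put $\tau=-1/\ln(\alpha\lambda_{k+1})$. Use (3) with these weights and an arbitrary fixed $n\times k$ matrix $W$ of full column rank.

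The following lower bound is standard in two-grid theory (cf. [20]). The correction multiplies the error by a projection $Z$ onto a subspace of codimension $k$. In the inner product $\langle f,(I-\alpha P)f'\rangle$, both $Z$ and $P$ are self-adjoint. By the minimax principle, $(\alpha P)^lZ$ has spectral radius at least $(\alpha\lambda_{k+1})^l$ for every $l\ge1$. The worst-case asymptotic halving time is therefore at least $\tau\ln2$ steps.

On the other hand, truncating the spectral expansion of $(\alpha P)^s$ after $k$ terms leaves a remainder of maximum norm at most $(\alpha\lambda_{k+1})^s/\sqrt{\min_i\pi(i)}$. Hence

$$s_k\le1+\tau\ln\frac4{\sqrt{\min_i\pi(i)}} .$$

On such chains, the halving time in Theorem 2 exceeds that of the best fixed subspace, counted as at least one step, by a factor of at most $O(\log(2k)\log(2/\min_i\pi(i)))$.

Changing groups can also be much faster than every fixed partition with the same number of groups.

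*Example 3:* Take a star with $k\ge8$ leaves. The center moves to a uniformly chosen leaf. A leaf moves to the center with probability $1/k$ and otherwise stays. Then $P$ is symmetric, so we use uniform weights. Let $1-\alpha\le1/k$. Replacing the column of the center by zero shows that $s_k=1$, and Theorem 2 gives a halving time of $O(\log k)$.

Any partition into at most $k$ groups puts some leaf $i$ together with another state $j$. Let $r$ equal $1$ at $i$, $-1$ at $j$, and zero elsewhere, and let $A=I-\alpha P$. The error $A^{-1}r$ is unchanged by the aggregation step. By the Cauchy–Schwarz inequality, $r^TA^{-1}r\ge1/A(i,i)\ge k/2$. The Rayleigh quotient of this error shows that $\alpha PZ$ has spectral radius at least

$$1-\frac{r^Tr}{r^TA^{-1}r}\ge1-\frac4k .$$

Alternating aggregation and successive approximation with any such fixed partition thus has halving time $\Omega(k)$. The comparison depends on the equal limit of $k$ groups, since $k+1$ groups would solve this problem exactly.

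## VIII. Conclusion

Restricting corrections to group indicators costs only a factor $O(\log 2k)$ in halving time relative to the rank-$k$ limit (2), on every finite Markov chain. Suitable groups can be found from logarithmically many sequences of lagged residuals. States outside the cores are reassigned at random in each cycle, and admissible weights together with averaging remove the need for safeguards.

The constants in our proofs are large, and we have not tested the method numerically. The results concern the evaluation of one policy, so within policy iteration the set-up is repeated when the policy changes. Example 2 shows that the logarithm in Theorem 1 is nearly necessary. Whether it is necessary in the rate of Theorem 2 remains open.
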